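# The Rank–Sparsity Threshold of Dictionary-Based Robust PCA with Thin Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separation of a rank-$r$ matrix with $m$ columns from a component that is sparse in a known thin dictionary. The row space of the low-rank part is uniformly random. The sparse coefficients are fixed and arbitrary, except that a fraction $\alpha$ of their columns vanish and any $k$ of the others are quantitatively independent. We identify a curve $\rho_k^*(\alpha)$, a least Fisher information, such that a polynomial-time algorithm recovers both components exactly whenever $r/m\to\rho<\rho_k^*(\alpha)$. The case $k=1$ also covers entry-wise sparsity. For $k=3$, a total of $1.42\,r$ target-free columns suffices, however small a constant fraction of the data they form. The factor tends to one exponentially fast in $k$. The curve is sharp for algorithms that read the data through matrix–vector products. On well-conditioned instances, $O(\log^3m)$ products localize the targets below it, and $\Omega(m/\log m)$ are needed above it, even with unlimited computation.

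**Index Terms:** Robust PCA, dictionary sparsity, target localization, phase transition, James–Stein estimation, query complexity.

## I. Introduction

The pixels of a hyperspectral image form the columns of a matrix. The background is approximately low-rank, and some pixels also contain a target material whose spectral signatures are known. Rambhatla, Li, Ren and Haupt [1] model this as
$$M=L+DS, \tag{1}$$
where $L\in\mathbb R^{n\times m}$ has rank $r$, the dictionary $D\in\mathbb R^{n\times d}$ is known, and $S$ is entry-wise or column-wise sparse. For the column-wise case they analyze
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_{1,2}\quad\text{subject to } M=L+DS, \tag{D-RPCA(C)}$$
and for the entry-wise case its $\ell_1$ analogue.

Their deterministic guarantees allow $O(m/r)$ nonzero entries or columns, a bounded number when $r$ is proportional to $m$. Their simulations show transitions far beyond this range. They also show that a *thin* dictionary ($d\le n$) remains useful when $r>d$, and they leave random models to future work.

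We ask where the transition in rank and sparsity lies for a thin dictionary when the choice of algorithm is free and the targets follow no distributional model.

### A. Background

For $D=I$, model (1) is Robust PCA [2] or Outlier Pursuit [3]. Other deterministic guarantees for known dictionaries appear in [4], [5]. Methods for robust subspace recovery [6], [7] need an inlier fraction of at least $r/(r+d)$ here, which tends to one for fixed $d$.

A thin dictionary turns (1) into a regression with $d$ responses and corruptions independent of the design (Section II-C). With one response this is the decoding problem of [8]. When a fraction $\alpha$ of the responses is clean, convex estimators succeed for $r/m\le c\alpha^2$ [9]. There is statistical-query evidence for this quadratic dependence on $\alpha$ [10]; see also [11].

With several responses the problem is equivalent to joint sparse recovery [12]. The closest earlier work is on approximate message passing (AMP). Donoho, Johnstone and Montanari [13] related AMP phase transitions to minimax denoising risks, including those of the best scalar denoiser and of the James–Stein rule. Dey and Donoho [14] developed James–Stein AMP for joint sparse recovery. The form of our curve, and the use of James–Stein shrinkage, are anticipated there.

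Those analyses use state evolution, which describes a fixed number of iterations on a signal with a limiting distribution. Exact recovery of an arbitrary $S$ needs a growing number of iterations. During these the effective noise becomes very anisotropic, and targets emerge at widely separated scales.

On the converse side, [15], [16] prove that AMP is optimal among Lipschitz first-order methods with a bounded number of iterations. Lower bounds for arbitrary matrix–vector queries are known for PCA [17].

### B. Our Contributions

**Exact recovery up to an explicit curve.** Theorems 1 and 2 give exact recovery of every fixed $S$ in general position when $\rho<\rho_k^*(\alpha)$. The coefficients may have dynamic range $\exp(m^{1/12})$. No quantitative incoherence between $D$ and $L$ is needed, and $r$ may greatly exceed $d$.

**A few atoms nearly attain the counting bound.** About $r$ target-free pixels are needed just to span the background. For $k=3$ we need $1.42r$, and for $k=10$ we need $1.01r$. In contrast, D-RPCA(C) needs at least of order $\sqrt{rm}$ (Proposition 5).

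**A matching converse.** Theorem 3 shows that above the curve every algorithm that uses at most $cm/\log m$ matrix–vector products fails. The algorithm may be discontinuous and computationally unbounded. Note that $r$ products reveal the whole unknown part of the instance.

**Techniques.** We use the conditioning method of [18], [19] in its orthogonally invariant form [20]. As in [21], we write iterates as adaptive combinations of independent Gaussian vectors. The new point is to avoid propagating an approximation from one iteration to the next. For recovery, we express the entire Onsager correction through one Gram matrix, which is re-estimated in every round from a few held-out pixels. For the converse, we bound the total information gathered by all queries at once.

Section II sets up the model, Section III states the results and Section IV proves them. Section V gives numerical values and Section VI concludes. The lemmata are proved in the Appendix.

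*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. $P_E$ is the orthogonal projector onto the span of $E$, and $P_E^\perp=I-P_E$. The parameters $k\ge1$ and $\alpha,\rho\in(0,1)$ are fixed, while $m\to\infty$ and $r/m\to\rho$. Constants $c,C$ depend only on $k,\alpha,\rho$. Running time counts real arithmetic operations.

## II. Preliminaries

### A. Conditions on the Dictionary and the Background

**Definition D.1.** An instance of (1) is *admissible* if:

1. $D$ has full column rank and $\operatorname{col}(D)\cap\operatorname{col}(L)=\{0\}$;
2. the row space $\mathcal V$ of $L$ is a uniformly random $r$-dimensional subspace of $\mathbb R^m$, independent of $S$.

In the column-wise case, the intersection condition follows from the assumption $\mu<1$ of [1]. Condition 2 holds when the columns of $L$ are independent centered Gaussian vectors with any common, unknown covariance of rank $r$. The background is thus present in the target pixels too.

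### B. Conditions on the Sparse Component

**Definition D.2.** A matrix is *$(k,K)$-generic*, for $K\ge1$, if its columns have norm at most $K$ and every set of at most $k$ nonzero columns has least singular value at least $1/K$.

We allow $\log K\le m^{1/12}$, so the targets may be very strongly correlated. The algorithm is given $K$.

### C. Relevant Subspaces

By condition 1, the matrix $(I-DD^\dagger)M=(I-DD^\dagger)L$ has row space $\mathcal V$. Hence $\mathcal V$ is observable. Moreover
$$D^\dagger M=D^\dagger L+S,\qquad\text{and the rows of } D^\dagger L \text{ lie in }\mathcal V. \tag{2}$$
Almost surely, a vector of $\mathcal V$ is determined by any $r$ of its coordinates. A row of $S$ is therefore recovered once $r$ of its zeros are located.

### D. The Threshold

For a finite measure $\pi$ on $\mathbb R^k$, let $f_\pi$ be the density of $\pi*N(0,I_k)$. Define
$$\mathcal I(\pi)=\int\frac{|\nabla f_\pi|^2}{f_\pi},\qquad 
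\rho_k^*(\alpha)=\frac1k\inf\{\mathcal I(\pi):\ \pi(\mathbb R^k)=1,\ \pi(\{0\})\ge\alpha\}. \tag{3}$$
Such minimum-information problems are classical [22]. By Brown's identity [23], $1-\rho_k^*(\alpha)$ is the largest Bayes risk per coordinate in estimating a normal mean that vanishes with probability at least $\alpha$.

## III. Main Results

### A. Exact Recovery in the Entry-wise Case

**Theorem 1.** Let $\rho<\rho_1^*(\alpha)$ and $\log K\le m^{1/12}$. Consider an admissible instance in which every row of $S$ has at least $\alpha m$ zeros and all nonzero entries have magnitude in $[1/K,K]$. For large $m$, a randomized polynomial-time algorithm recovers $(L,S)$ exactly with probability at least $1-d\exp(-\log^3m)$.

### B. Exact Recovery in the Column-wise Case

**Theorem 2.** Let $\rho<\rho_k^*(\alpha)$, $d\ge k$ and $\log K\le m^{1/12}$. Consider an admissible instance in which $S$ is $(k,K)$-generic and has at least $\alpha m$ zero columns. A randomized polynomial-time algorithm recovers $(L,S)$ exactly with probability $1-O(1/m)$.

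Call the instance *well conditioned* if $K$ and $\|D^\dagger L\|$ are $m^{O(1)}$ and the nonzero singular values of $(I-DD^\dagger)M$ have bounded ratio. In that case $O(\log^3m)$ products with $M$ and $M^\top$ suffice, with the same probability, to label all but $o(m)$ columns of $S$ correctly as zero or nonzero.

### C. Sharpness of the Threshold

**Theorem 3.** Let $\rho>\rho_k^*(\alpha)$. There are $c>0$ and a random admissible instance with $d=k$ for which the following hold.

1. With probability $1-o(1)$, the instance is well conditioned, and $S$ is $(k,m^{k+1})$-generic with at least $\alpha m$ zero columns.
2. Suppose an algorithm knows $D$, $D^\dagger M$ and the law of the instance, and makes at most $cm/\log m$ adaptive, exact products with $M$ or $M^\top$. Then it mislabels at least $cm$ columns with probability $1-o(1)$.

For $k=1$ this is also a converse to Theorem 1. The next lemma locates the curve. Let $F_k$ be the $\chi^2_k$ distribution function.

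**Lemma 4.** For all $k$ we have $0<\rho_k^*(\alpha)<\alpha$. For $k\ge3$,
$$\rho_k^*(\alpha)\ge\kappa_k\alpha,\qquad \kappa_k:=2F_k(2k-4)-F_{k+2}(2k-4)\ge F_k(2k-4).$$

Exhaustive search succeeds for every $\rho<\alpha$, since almost surely $r+1$ columns of $M$ are dependent only if all are target-free. Theorem 3 therefore applies in a nonempty region where the components are identifiable.

The convex program stops far short of the curve when $\alpha$ is small.

**Proposition 5.** Let $L=FX$, where $F$ is fixed with full column rank and $X\in\mathbb R^{r\times m}$ is standard Gaussian. Let $S$ be fixed with $(\alpha+o(1))m$ zero columns. If $\sqrt{\rho(1-\alpha)}>\alpha+\sqrt{\alpha\rho}$, then with probability $1-o(1)$ there is no $\lambda>0$ for which $(L,S)$ solves D-RPCA(C).

## IV. Proof of Main Results

### A. Proof of Theorems 1 and 2

Both theorems reduce to one statement.

**Proposition 6.** Let $\rho<\rho_k^*(\alpha)$. Let $\Theta\in\mathbb R^{m\times k}$ be fixed, with rows $\theta_j$ of which at least $\alpha m$ vanish. Suppose $\Theta^\top$ is $(k,K)$-generic and $\ell:=\log(Km)=O(m^{1/12})$. Given $\mathcal V$ and a matrix $Y$ such that the columns of $Y-\Theta$ lie in $\mathcal V$, Algorithm 1 below finds more than $r$ zero rows of $\Theta$. For large $m$ it fails with probability at most $e^{-\ell^3}$.

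For Theorem 1, apply this with $k=1$ to each row of (2).

For Theorem 2, take $\Theta^\top=\Pi S$ and $Y^\top=\Pi D^\dagger M$, where $\Pi\in\mathbb R^{k\times d}$ is standard Gaussian. A $k\times k$ Gaussian matrix has least singular value below $x$ with probability $O(x)$. By a union bound, $\Pi S$ is $(k,Km^{k+1})$-generic with probability $1-O(1/m)$, and it has the same zero columns as $S$. Section II-C then gives $S$, and hence $L$.

**Set-up.** Hold out a uniformly random set $H$ of $h=\lceil\ell^{11}\rceil=o(m)$ pixels. Except with probability $e^{-ch}$, it contains at least $\alpha h/2$ zero rows. We condition on such an $H$.

From now on $m$ counts the remaining *training* pixels, and $\Theta,Y,\mathcal V$ are restricted to them. The restricted $\mathcal V$ is again uniformly distributed. Each $v\in\mathcal V$ extends uniquely to a vector of the original subspace, and we write $v(j)$ for its value at $j\in H$. Put
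$$P=P_{\mathcal V},\qquad \nu=m-r,\qquad \eta=\sqrt{r/\nu},\qquad \Theta^\perp=(I-P)\Theta=(I-P)Y.$$

The algorithm knows $\Theta^\perp$ and seeks $P\Theta$. It applies $P$ to *queries* $q_1,\dots,q_t$. Let $U=[u_1,\dots,u_t]$ be the Gram–Schmidt basis of $Pq_1,\dots,Pq_t$. Define the unknown quantities
$$\beta=U^\top\Theta/\sqrt\nu,\qquad E=P\Theta-\sqrt\nu\,U\beta,\qquad \Sigma=E^\top E/\nu .$$
Thus $E$ is the part of $P\Theta$ outside the span of $U$. We will drive $\det\Sigma$ to zero.

Let $V$ and $V'$ be the Gram–Schmidt bases of the columns of $P[\Theta,q_1,\dots,q_t]$ and $(I-P)[\Theta,q_1,\dots,q_t]$, respectively. Only $V'$ is known. Set
$$J=V'V^\top,\qquad \Gamma=E-\eta JE .$$
We will show that $\Gamma$ behaves like Gaussian noise and that $\Theta-\Gamma$ can be computed approximately.

To write the formula, let $\beta_s^\top$ be the rows of $\beta$ and define
$$\Sigma_s=\Sigma+\sum_{i>s}\beta_i\beta_i^\top,\qquad c_s=\frac{\Sigma_s^{-1}\beta_s}{(1+\beta_s^\top\Sigma_s^{-1}\beta_s)^{1/2}},$$
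$$\mathcal Z(\Theta^\perp,\beta,\Sigma)=\Theta^\perp(I+\eta^2\Sigma_0^{-1}\Sigma)+\sqrt\nu\,U\beta-\sqrt r\sum_{s=1}^t v'_{k+s}c_s^\top\Sigma . \tag{4}$$
At the true parameters, $\Sigma_s$ is the value of $\Sigma$ after $s$ queries.

The queries are built from finitely many test functions. For $\psi:\mathbb R^k\to\mathbb R^k$ and $g\sim N(0,I_k)$, put
$$R_\psi(\theta)=\mathbb E\big[2\langle g,\psi(\theta+g)\rangle-|\psi(\theta+g)|^2\big].$$

**Lemma 7.** For every $\varepsilon>0$ there is a finite family $\mathcal F$ of smooth, compactly supported maps with the following property. For every probability measure $\pi$ with $\pi(\{0\})\ge\alpha$, some $\psi\in\mathcal F$ satisfies $\int R_\psi\,d\pi\ge k(\rho_k^*(\alpha)-\varepsilon)$.

**Choice of constants.** Fix $\varepsilon=(\rho_k^*(\alpha)-\rho)/4$ and the corresponding $\mathcal F$. Let $c_1$ and $A$ be the constants of Lemmas 8(c) and 10 below. Then fix a sufficiently small $\gamma>0$.

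Say that a finite set of invertible matrices *whitens* an interval if, for each symmetric $k\times k$ matrix $\Omega$ with spectrum in that interval, some member $N$ has $\|N^\top\Omega N-I\|\le\gamma$. Let $\mathcal N_1$ whiten $[1/A,A]$. Put $\Lambda=k|\mathcal F||\mathcal N_1|$, and let $\mathcal N_2$ whiten $[c_1^\Lambda/A,A]$.

**Algorithm 1.**

1. If $\operatorname{rank}\Theta^\perp<k$, let $\mathcal J$ be all training pixels and go to step 4. Otherwise start with $U$ and $\hat\beta$ empty, and with $T=(\nu/\sqrt r)(\Theta^{\perp\top}\Theta^\perp)^{-1/2}$.
2. While every column of $T$ has norm less than $Km^2$, perform a *round*:
   - (a) For all $N\in\mathcal N_1$ and $\psi\in\mathcal F$, apply $\psi$ to each row of $\mathcal Z(\Theta^\perp TN,\hat\beta TN,I)$. Add an independent $N(0,I_m)$ vector to each resulting column. Submit these $\Lambda$ vectors as queries, and update $U$ and $V'$.
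   - (b) For $j\in H$, put $f_j=\sqrt\nu\,U(j)$ and $o_j=(PY)(j)-y_j$, where $y_j$ is row $j$ of the original $Y$. For each column $a$ of $T$, minimize $\sum_{j\in H}|\langle o_j,a\rangle-\langle w,f_j\rangle|$ over $w$, to additive accuracy $1$. Round the minimizers to multiples of $1/m$ and take them as the columns of $\hat\beta T$.
   - (c) Say that $T'\in T\mathcal N_2$ *passes* if $|T'^\top(o_j-\hat\beta^\top f_j)|\le3\sqrt k$ for at least $\alpha h/8$ indices $j\in H$. Replace $T$ by a passing matrix of largest absolute determinant.
3. Take a column $a$ of $T$ with $|a|\ge Km^2$. Let $\mathcal J$ index the entries of $(\Theta^\perp+\sqrt\nu\,U\hat\beta)a$ of magnitude at most $m$.
4. Adjoin a basis of $\mathcal V$ to the columns of $Y$, and keep the rows in $\mathcal J$. Return those rows whose deletion does not lower the rank.

**Separating the held-out data.** The held-out pixels affect the queries only through the rounded matrices of step 2(b) and the choices of step 2(c). Call a list of these outcomes a *script* if it covers at most $C\ell$ rounds and its entries are bounded by $(Km)^3$. There are $e^{O(\ell^3)}$ scripts.

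For a fixed script, each query is a function of $P\Theta$, the earlier answers and independent noise. We say that an event holds *with overwhelming probability* if it fails with probability at most $e^{-c\ell^4}$. Such events hold for all scripts simultaneously, and hence for the script that actually occurs.

**Lemma 8.** Fix a script. On an extension of the probability space there is a standard Gaussian matrix $G$, of the size of $V$, such that with overwhelming probability:

- (a) $\|\sqrt\nu\,V-\sqrt r\,V'-G\|_F=o(\sqrt m)$.
- (b) $|JP\Theta x-\eta\Theta^\perp x|\le o(1)|P\Theta x|$ for all $x\in\mathbb R^k$.
- (c) $\Sigma_s\succeq c_1\Sigma_{s-1}$ for all $s$, where $c_1>0$ depends only on $\rho$ and $\mathcal F$.
- (d) Uniformly over $\psi\in\mathcal F$, over $\|T\|\le(Km)^3$ and over $Q$ with $k$ orthonormal columns, the matrix $\Psi=\psi(\Theta T+GQ)$ satisfies
$$2\langle GQ,\Psi\rangle-\|\Psi\|_F^2=\sum_jR_\psi(T^\top\theta_j)+o(m).$$

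**Lemma 9.** Assume Lemma 8(b). If $\|T^\top\Sigma T-I\|\le\gamma$ and $\|(\hat\beta-\beta)T\|_F=O(\ell^{-3})$, then
$$\|\mathcal Z(\Theta^\perp T,\hat\beta T,I)-(\Theta-\Gamma)T\|_F\le(C_0\gamma+o(1))\sqrt m,$$
where $C_0$ depends only on $k$ and $\rho$.

**Lemma 10.** There is $A=A(k,\alpha)\ge2$ such that, for a fixed script of the preceding rounds, the following holds with overwhelming probability. Suppose $T^\top\Sigma T$ has spectrum in $[c_1^\Lambda/A,A]$ after step 2(a). Then after step 2(c),
$$A^{-1}I\preceq T^\top\Sigma T\preceq AI,\qquad \|(\hat\beta-\beta)\Sigma^{-1/2}\|_F\le C\ell^{-3}. \tag{5}$$

**Progress in one round.** Since $J$ is an isometry on the span of $V$, Lemma 8(b) gives (5) at the start. Lemmas 8(c) and 10 restore (5) after every round. We claim that each round multiplies $\det\Sigma$ by at most $1-c$.

By (5), some $T'\in T\mathcal N_1$ has $\|T'^\top\Sigma T'-I\|\le\gamma$. Write
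$$ET'=\sqrt\nu\,VQ(T'^\top\Sigma T')^{1/2},$$
where $Q$ has orthonormal columns. Then $\Gamma T'=(\sqrt\nu V-\sqrt rV')Q(T'^\top\Sigma T')^{1/2}$.

By Lemmas 8(a) and 9, $\Gamma T'$ is close to $GQ$, and $\hat Z=\mathcal Z(\Theta^\perp T',\hat\beta T',I)$ is close to $\Theta T'-GQ$. Both Frobenius errors are at most $(C\gamma+o(1))\sqrt m$, with $C$ independent of $\gamma$.

Apply Lemma 7 to the empirical distribution of the vectors $T'^\top\theta_j$. The held-out pixels contribute only $o(1)$, since $R_\psi$ is bounded. For the resulting $\psi$, set $\Psi=\psi(\hat Z)$. The map $\psi$ is bounded and Lipschitz, so Lemma 8(d), applied with $-Q$, gives for small $\gamma$
$$-2\langle\Gamma T',\Psi\rangle-\|\Psi\|_F^2\ge km(\rho_k^*(\alpha)-2\varepsilon). \tag{6}$$
On the other hand, $2\langle O,\Psi\rangle-\|\Psi\|_F^2\le\|O\|_F^2$ for every matrix $O$. Taking $O=\eta JET'$ gives
$$-2\langle\Gamma T',\Psi\rangle-\|\Psi\|_F^2\le-2\langle ET',\Psi\rangle+kr(1+\gamma). \tag{7}$$

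The threshold comes from comparing (6) with (7): we obtain $-2\langle ET',\Psi\rangle\ge k\varepsilon m$. Since $\|ET'\|_F\le C\sqrt m$, some column of $\Psi$ has a projection of length at least $c\sqrt m$ on the span of $E$.

With overwhelming probability, each added noise vector has norm $O(\sqrt m)$ and projection $O(\ell^2)$ on that span. Hence one query $q$ satisfies $|P_Eq|\ge c|q|$. Adding this query alone would append to $U$ a unit vector $u$ with $|P_Eu|\ge c$. That multiplies $\det\Sigma$ by $1-|P_Eu|^2$, and the other queries can only decrease $\Sigma$ further. The claim follows.

**Termination.** Initially $\det\Sigma\le(CK^2)^k$. While the loop runs, (5) gives $\det\Sigma\ge(CK^2m^4)^{-k}$. So there are $O(\ell)$ rounds. The rounded matrices have entries $O(K^2m^2)$, so the run does follow a script.

By (5), the vector in step 3 is within $C\sqrt m$ of $\Theta a$. Thus $\mathcal J$ contains every zero training row, and $|\langle\theta_j,a\rangle|\le2m$ on $\mathcal J$. Any $k$ nonzero rows in $\mathcal J$ would have least singular value at most $2\sqrt k/(Km)<1/K$.

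So $\mathcal J$ contains fewer than $k$ nonzero rows, and they are independent. The same is true if the algorithm exits at step 1, because $\operatorname{rank}\Theta^\perp=\operatorname{rank}\Theta$ almost surely.

Since $\rho<\alpha$, the set $\mathcal J$ has more than $r$ zero rows. The rank in step 4 is therefore $r$ plus the number of nonzero rows. Deleting a row lowers it exactly when that row of $\Theta$ is nonzero. This proves Proposition 6.

**Counting products.** On a well-conditioned instance, $\ell=O(\log m)$, and forming $Y$ takes $k$ products. Steps 1–3 apply $P$, with extension to $H$, $O(\ell)$ times. Each application is a least-squares fit against the training columns of $(I-DD^\dagger)M$.

This submatrix has bounded condition number on its range. Indeed, with overwhelming probability, $H$ carries at most a fraction $\rho+o(1)$ of the squared norm of any vector in the original $\mathcal V$. Conjugate gradients thus reach accuracy $e^{-C\ell^2}$ with $O(\ell^2)$ products.

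For a fixed script, each of the $O(\ell)$ stages is $m^{O(1)}$-Lipschitz near its exact input. This is because the Gram–Schmidt denominators are at least $c/K$ for the first $k$ vectors and at least $c\sqrt m$ afterwards (see the proof of Lemma 8). All accumulated errors are therefore below any prescribed power of $1/m$. The analyses of steps 2(b), 2(c) and 3 have slack for such errors.

Hence $O(\ell^3)$ products yield $\mathcal J$, which labels all but $h+k$ pixels correctly. ∎

### B. Proof of Theorem 3

This subsection uses its own notation.

**Lemma 11.** If $\rho>\rho_k^*(\alpha)$, there is a rotation-invariant, compactly supported law $\pi=\alpha'\delta_0+(1-\alpha')\pi_1$ with $i_0:=\mathcal I(\pi)/k<\rho$. Here $\alpha<\alpha'<1$ and $\pi_1$ has a bounded density.

**The instance.** Fix $i_1\in(i_0,\rho)$ and put $\sigma^2=3/(1-i_1/\rho)$. Independently draw a standard Gaussian $X\in\mathbb R^{r\times m}$, a uniformly random $B\in\mathbb R^{r\times k}$ with orthonormal columns, and the columns of $S$ from $\pi$. Set
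$$D=\begin{bmatrix}I_k\\0\end{bmatrix},\qquad L=\begin{bmatrix}\sigma B^\top\\ I_r\end{bmatrix}X,\qquad W=X^\top B,\qquad Y=(D^\dagger M)^\top=\sigma W+S^\top .$$
Any $k$ independent draws from $\pi_1$ have least singular value below $x$ with probability $O(x)$. Part 1 follows from a union bound, the law of large numbers and the usual singular value bounds for $X$.

**Normal form.** The algorithm knows $Y$, so its queries amount to products with $X$ or $X^\top$. We may assume that it is deterministic and makes exactly $t_*=\lfloor cm/\log m\rfloor$ steps of the following two kinds.

- In a *right step* it chooses a unit vector $\phi_s$ orthogonal to the earlier $\phi_i$, and learns $X\phi_s$. Write the component of $X\phi_s$ orthogonal to $u_1,\dots,u_{s-1}$ as $n_su_s$, with $n_s>0$ and $|u_s|=1$. We also reveal $f_s=X^\top u_s$ for free.
- In a *left step* it chooses a unit vector $u_s$ orthogonal to the earlier $u_i$, and learns $f_s=X^\top u_s$. We put $\phi_s=0$ and $n_s=0$.

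The *transcript* consists of $Y$ and the triples $(n_s,u_s,f_s)$. It determines all answers. Let $\Phi_s=[\phi_1,\dots,\phi_s]$. Define the hidden quantities
$$b_s=B^\top u_s,\qquad \Sigma_s=I-\sum_{i\le s}b_ib_i^\top,\qquad R_s=W-\sum_{i\le s}f_ib_i^\top,$$
$$\zeta_s=(1-b_s^\top\Sigma_{s-1}^{-1}b_s)^{1/2},\qquad c_s=\Sigma_{s-1}^{-1}b_s/\zeta_s,\qquad a_s=\Sigma_{s-1}^{-1}R_{s-1}^\top\phi_s .$$
The Sherman–Morrison formula gives
$$\Sigma_t^{-1}=I+\sum_{s\le t}c_sc_s^\top. \tag{8}$$

**Lemma 12.** Condition on $W$, $S$, the first $s-1$ steps and $b_1,\dots,b_{s-1}$.

- (a) In a right step there is $\chi_s^2\sim\chi^2_{r-k-s+1}$ such that $n_s^2=a_s^\top\Sigma_{s-1}a_s+\chi_s^2$, $\ b_s=\Sigma_{s-1}a_s/n_s$ and $c_s=a_s/\chi_s$. The vector $u_s$ is independent of $\chi_s$ and uniform on the unit sphere orthogonal to the earlier $u_i$.
- (b) In a left step, $\mathbb E\,b_s^\top\Sigma_{s-1}^{-1}b_s=k/(r-s+1)$.
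- (c) In both cases, with an independent $g_s\sim N(0,I_m)$,
$$f_s=n_s\phi_s+\zeta_sP_{\Phi_s}^\perp(R_{s-1}c_s+g_s). \tag{9}$$

**Reference laws.** The parameters $b_s$ in (9) depend on $W$. To remove this dependence, fix a deterministic sequence $\bar b=(\bar b_1,\dots,\bar b_t)$. Bars denote the quantities above computed with $\bar b$ in place of $b$.

Define a law $\mathbb Q_{\bar b}$ as follows. Draw $(W,S)$ as before and run the algorithm. In right steps, draw $n_s$ uniformly from $[0,m]$ and $u_s$ uniformly from its sphere. In all steps, generate $f_s$ by (9) with the barred parameters.

**Lemma 13.** Let $t\le m/\log m$ and $\bar\Sigma_t\succeq\sigma^{-2}I$. There is $c_2>0$, independent of $t$ and $\bar b$, such that under $\mathbb Q_{\bar b}$ the following hold with probability at least $1-e^{-c_2m}$:

- (a) $\big\|\sum_{s\le t+1}\bar a_s\bar a_s^\top\big\|\le\sigma^2i_1m$.
- (b) Any given rule that labels the columns from the transcript makes at least $c_2m$ errors.

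**Comparison of the laws.** Let $\mathcal E_t$ be the event that $\|X\|\le3\sqrt m$ and $\|\Sigma_t^{-1}\|\le\sigma^2-1$. Partition it according to the rounding $\bar b$ of $(b_1,\dots,b_t)$ to multiples of $m^{-10}$. There are at most $m^{Ct}$ parts, and each has $\bar\Sigma_t\succeq\sigma^{-2}I$.

On one part, compare the conditional densities of step $s$ under the true law and under $\mathbb Q_{\bar b}$.

- The density of $n_s$ is at most $2n_s\le2m$, which is $2m^2$ times the reference density.
- The laws of $u_s$ agree.
- In (9) we have $\zeta_s^2\ge\sigma^{-2}$, and all vectors have norm $O(\sqrt m)$. Rounding changes the mean and the variance by $O(m^{-5})$. The two Gaussian densities therefore differ by a factor of at most $2$.

Multiply these bounds and integrate out the variables $b_s$ of the left steps. The law of $(W,S,\text{transcript})$, restricted to this part, is then at most $(4m^2)^t\,\mathbb Q_{\bar b}$.

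Choose $c$ in $t_*$ small enough that $m^{Ct_*}e^{-c_2m}$ is exponentially small. Summing over parts and over $t\le t_*$, we find that with probability $1-o(1)$,
$$\mathcal E_t\ \Longrightarrow\ \Big\|\sum_{s\le t+1}a_sa_s^\top\Big\|\le(\sigma^2i_1+o(1))m\qquad\text{for all }t<t_*, \tag{10}$$
and $\mathcal E_{t_*}$ implies at least $c_2m$ labeling errors.

**Induction.** With probability $1-o(1)$, we have $\|X\|\le3\sqrt m$ and all $\chi_s^2\ge(1-o(1))r$. By Lemma 12(b) and Markov's inequality, we may also assume that the sum of $b_s^\top\Sigma_{s-1}^{-1}b_s$ over left steps is $o(1)$.

Then $\mathcal E_0$ holds. If $\mathcal E_t$ holds, the left steps up to $t+1$ contribute $o(1)$ to (8). Lemma 12(a) and (10) give
$$\|\Sigma_{t+1}^{-1}\|\le1+\sigma^2i_1/\rho+o(1)=\sigma^2-2+o(1).$$
So $\mathcal E_{t+1}$ holds. Hence $\mathcal E_{t_*}$ holds with probability $1-o(1)$, which proves part 2. ∎

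## V. Numerical Values

Theorem 2 and Lemma 4 give the following guarantees, valid for every fixed $\alpha$.

| $k$ | 3 | 4 | 6 | 10 |
|---|---|---|---|---|
| $\kappa_k$ (rounded down) | 0.7043 | 0.8646 | 0.9572 | 0.9919 |
| Target-free pixels that suffice | $1.42r$ | $1.16r$ | $1.05r$ | $1.01r$ |

Suppose, for example, that 99% of the pixels contain a target and $k=3$. Theorem 2 applies for $\rho<0.00704$. By Proposition 5, D-RPCA(C) fails for $\rho>0.000125$.

## VI. Discussion

For thin dictionaries, the worst-case trade-off between rank and sparsity is governed by a Gaussian denoising problem in $k$ dimensions. The conditioning of the dictionary plays no role in exact recovery. What matters is the number of dimensions in which the targets are in general position. From three dimensions on, Stein's phenomenon makes the required number of target-free pixels proportional to $r$, uniformly in $\alpha$.

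The results have limits. They concern noiseless data, a uniformly random row space and proportional dimensions, and they do not cover fat dictionaries. Algorithm 1 searches finite families whose sizes, although constant, may be very large. Finally, Theorem 3 bounds matrix–vector products. It does not exclude polynomial-time algorithms that read all of $M$, and whether any of these can cross $\rho_k^*(\alpha)$ remains open.

## Appendix: Proofs of Intermediate Results

### A. Proofs for the Threshold Function

For bounded $\psi$ and a nonzero finite measure $\pi$, completing the square gives
$$\int R_\psi\,d\pi=\mathcal I(\pi)-\int\Big|\psi+\frac{\nabla f_\pi}{f_\pi}\Big|^2f_\pi . \tag{11}$$
Hence $\mathcal I(\pi)$ is the supremum of $\int R_\psi\,d\pi$ over smooth, compactly supported $\psi$. In particular, $\mathcal I$ is convex and subadditive.

*Proof of Lemma 7.* Let $\mathcal P$ be the set of measures of mass at most $1$ with $\pi(\{0\})\ge\alpha$. It is compact in the vague topology. Supplying the missing mass by a Gaussian whose variance tends to infinity shows, by subadditivity, that $\mathcal I\ge k\rho_k^*(\alpha)$ on all of $\mathcal P$.

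For smooth, compactly supported $\psi$, the function $R_\psi$ is continuous and vanishes at infinity. So the sets $\{\pi:\int R_\psi d\pi>k(\rho_k^*(\alpha)-\varepsilon)\}$ form an open cover of $\mathcal P$. Take a finite subcover. ∎

*Proof of Lemma 4.* The function $\mathcal I$ is lower semicontinuous and positive on the compact set $\mathcal P$, so $\rho_k^*(\alpha)>0$.

Let $\varphi$ be the standard Gaussian density. For $\pi=\alpha\delta_0+x\delta_\theta$ we have $\nabla f_\pi(z)=-zf_\pi(z)+x\theta\varphi(z-\theta)$. Expanding the square and using $f_\pi\ge\alpha\varphi$ gives
$$\mathcal I(\pi)\le k\alpha+x(k-|\theta|^2)+x^2|\theta|^2e^{|\theta|^2}/\alpha .$$
This is less than $k\alpha$ when $|\theta|^2>k$ and $x$ is small. Hence $\rho_k^*(\alpha)<\alpha$.

For $k\ge3$, take the positive-part James–Stein map $\psi(z)=z\min\{1,(2k-4)/|z|^2\}$. Almost everywhere,
$$2\operatorname{div}\psi-|\psi|^2=(2k-|z|^2)\,\mathbf 1\{|z|^2\le2k-4\}\ge0 .$$
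Gaussian integration by parts [24] gives $R_\psi\ge0$ and $R_\psi(0)=k\kappa_k$. Now apply (11). The last inequality of the lemma follows from $F_{k+2}\le F_k$. ∎

*Proof of Lemma 11.* Take a feasible law in (3) with $\mathcal I<k\rho$. By convexity we may average it over rotations. The result is a weak limit of laws of the stated form, so it suffices to show that $\mathcal I$ is weakly continuous on probability measures.

By Cauchy–Schwarz,
$$\frac{|\nabla f_\pi(z)|^2}{f_\pi(z)}\le\int|z-\theta|^2\varphi(z-\theta)\,d\pi(\theta).$$
Both sides converge pointwise under weak convergence, and the right side always has integral $k$. The generalized dominated convergence theorem applies. ∎

### B. Proofs for the Recovery Algorithm

Throughout this part, $t=O(\ell)$ and $\ell=O(m^{1/12})$.

*Proof of Lemma 8.* Treat the columns of $\Theta$ as $k$ initial queries. Let $\mathcal R$ be the span of the first $s-1$ columns of $V$ and of $V'$. Given the past, $\mathcal V\cap\mathcal R^\perp$ is a uniform $(r-s+1)$-dimensional subspace of $\mathcal R^\perp$, because rotations fixing $\mathcal R$ pointwise preserve all earlier answers.

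Let $w$ be the normalized component in $\mathcal R^\perp$ of the $s$th query. Then
$$Pw=\rho_sw+\sqrt{\rho_s(1-\rho_s)}\,z,\qquad \rho_s\sim\mathrm{Beta}\Big(\tfrac{r-s+1}2,\tfrac{\nu-s+1}2\Big),$$
where $z$ is an independent uniform unit vector orthogonal to $\mathcal R$ and $w$. The vectors $v_s$ and $v'_s$ are the normalizations of $Pw$ and $w-Pw$. Therefore
$$\sqrt{1-\rho_s}\,v_s-\sqrt{\rho_s}\,v'_s=z .$$

Multiply $z$ by an independent $\chi_{m-2s+1}$ variable, and add an independent standard Gaussian vector in $\mathcal R+\mathbb Rw$. The result is standard Gaussian and independent of the past. Take it as column $s$ of $G$. With overwhelming probability it is within $C\ell^2$ of $\sqrt m\,z$, and $|\rho_s-r/m|\le C\ell^2/\sqrt m$. This proves (a).

For (b), let $O$ be the Gram–Schmidt basis of $\Theta$. With overwhelming probability, $O^\top PO=(r/m)I+o(1)$. So the first $k$ columns of $V$ and $V'$ are within $o(1)$ of $\sqrt{m/r}\,PO$ and $\sqrt{m/\nu}\,(I-P)O$, respectively. Hence $JPO=\eta(I-P)O+o(1)$, which gives (b).

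For (c), a query $q$ of the algorithm changes $\Sigma$ by a rank-one matrix. With $U$ and $V$ taken before the query, it multiplies the determinant by
$$\frac{|P_V^\perp Pq|^2}{|P_U^\perp Pq|^2}\ge\rho_s\frac{|P_{\mathcal R}^\perp q|^2}{|q|^2}.$$
With overwhelming probability, the added noise ensures $|P_{\mathcal R}^\perp q|^2\ge m/2$, and $|q|^2\le Cm$ because the maps in $\mathcal F$ are bounded. For a rank-one decrease, the determinant ratio is the least relative eigenvalue. This gives (c).

For (d), fix $T$ and $Q$. The left side is a sum of independent, uniformly sub-Gaussian terms with the stated mean. It deviates by more than $m^{3/4}$ with probability at most $2e^{-c\sqrt m}$. A net of mesh $(Km)^{-2}$ for $(T,Q)$ has $e^{O(\ell^2)}$ points. On the event $\|G\|\le2\sqrt m$, passing to the net changes both sides by $O(1)$. A union bound completes the proof. ∎

*Proof of Lemma 9.* Let $E_s$ be the value of $E$ after $s$ queries. The vector $v_{k+s}$ is the normalization of
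$$u_s-P_{E_{s-1}}u_s=u_s-E_{s-1}\Sigma_{s-1}^{-1}\beta_s/\sqrt\nu ,$$
whose squared norm is $1-\beta_s^\top\Sigma_{s-1}^{-1}\beta_s$. We have $E^\top u_s=0$ and $E^\top E_{s-1}=\nu\Sigma$. The Sherman–Morrison formula then gives
$$E^\top v_{k+s}=-\sqrt\nu\,\Sigma c_s,\qquad c_sc_s^\top=\Sigma_s^{-1}-\Sigma_{s-1}^{-1}.$$
The projection of $E$ on the span of $P\Theta$ is $P\Theta\Sigma_0^{-1}\Sigma$. Consequently
$$\Theta-\Gamma=\Theta^\perp+\sqrt\nu\,U\beta+\eta JP\Theta\,\Sigma_0^{-1}\Sigma-\sqrt r\sum_sv'_{k+s}c_s^\top\Sigma .$$
After right multiplication by $T$, this differs from (4) by $o(\sqrt m)$, by Lemma 8(b).

It remains to perturb (4). Since $\mathcal Z(\Theta^\perp T,\beta T,T^\top\Sigma T)=\mathcal Z(\Theta^\perp,\beta,\Sigma)T$, we may assume $T=I$. Then $\Sigma_s\succeq I/2$ and $\sum_s|c_s|^2\le2k$.

First replace $\Sigma$ by $I$, so that $\Sigma_s$ becomes $\tilde\Sigma_s=\Sigma_s+I-\Sigma\succeq I$. We have
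$$\tilde\Sigma_s^{-1}\beta_s=\big(I-\tilde\Sigma_s^{-1}(I-\Sigma)\big)\Sigma_s^{-1}\beta_s,$$
and the denominator of $c_s$ changes by a factor $1+O(\gamma)$. So $c_s$ changes by $O(\gamma)|c_s|$.

Next replace $\beta$ by $\hat\beta$. The quantity $(x^\top\tilde\Sigma_sx)^{1/2}$ is the norm of the vector $(x,(\beta_i^\top x)_{i>s})$. Hence each quadratic form $\tilde\Sigma_s$ changes by a factor $1+O(\ell^{-3})$. This changes $c_s$ by $O(\ell^{-3})$. So does the change in $\beta_s$ itself, because $x\mapsto x/\sqrt{1+|x|^2}$ is Lipschitz.

The $v'_{k+s}$ are orthonormal, so the last term of (4) changes by $O(\gamma+\sqrt t\,\ell^{-3})\sqrt m$. The middle term changes by $o(\sqrt m)$. The first changes by $(O(\gamma)+o(1))\sqrt m$, because $\|\Theta^\perp\Sigma_0^{-1/2}\|=O(\sqrt m)$ by Lemma 8(b). ∎

*Proof of Lemma 10.* Represent the original $\mathcal V$ as the row space of a standard Gaussian matrix with training part $X$ and held-out columns $x_j$. Then $v(j)=\langle(XX^\top)^{-1}Xv,x_j\rangle$.

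For a fixed script, $U$, $E$ and $T$ depend on $X$ only through its row space. The columns of $[U,E\Sigma^{-1/2}/\sqrt\nu]$ are orthonormal. Put $e_j=E(j)$. Given $X$ and the added noise, the vectors $(f_j,\Sigma^{-1/2}e_j)$ are independent centered Gaussians. Their covariance is distributed as $\nu$ times a principal $(t+k)$-dimensional block of the inverse of a $\mathrm{Wishart}_r(m,I)$ matrix.

The inverse of such a block is $\mathrm{Wishart}_{t+k}(\nu+t+k,I)$ [25, Ch. 3]. So with overwhelming probability the covariance is $I+O(\ell^2/\sqrt m)$, and all $|f_j|\le C\ell^2$. Also
$$o_j=(P\Theta)(j)-\theta_j=\beta^\top f_j+e_j-\theta_j .$$

Consider a column $a$ of $T$. By Gaussian regression,
$$\langle o_j,a\rangle=\langle w_*,f_j\rangle+\xi_j-\langle\theta_j,a\rangle,\qquad |w_*-\beta a|=O(\ell^2/\sqrt m),$$
where $\xi_j$ is centered Gaussian, independent of $f_j$, with variance in $[c,C]$.

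Put $\delta=\ell^{-3}$, and move $w$ from $w_*$ to the sphere $|w-w_*|=\delta$. By Jensen's inequality, no term of the objective decreases in expectation. Each of the at least $\alpha h/2$ terms with $\theta_j=0$ increases in expectation by at least $c\delta^2$.

The centered objective has sub-Gaussian increments of scale $C\sqrt h\,|w-w'|$. By Dudley's tail bound [26, Ch. 8], its oscillation on this ball is at most $C\delta\sqrt h\,\ell^2=o(h\delta^2)$ with overwhelming probability. Since $h\delta^2\to\infty$, convexity places every approximate minimizer inside the ball. This proves the second part of (5).

Consequently, for all candidates $T'$ and all $j\in H$,
$$T'^\top(o_j-\hat\beta^\top f_j)=T'^\top(e_j-\theta_j)+o(1).$$
Some candidate has $\|T'^\top\Sigma T'-I\|\le\gamma$. For it, $\Pr(|T'^\top e_j|\le2\sqrt k)\ge1/2$, so it passes with overwhelming probability.

If instead $\|\Sigma^{1/2}T'\|\ge A_1$, one-dimensional Gaussian anti-concentration gives
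$$\Pr\big(|T'^\top(e_j-\theta_j)|\le4\sqrt k\big)\le4\sqrt k/A_1 .$$
For $A_1=64\sqrt k/\alpha$, such a candidate fails with overwhelming probability.

The selected matrix thus has $\|\Sigma^{1/2}T'\|\le A_1$ and $|\det(\Sigma^{1/2}T')|\ge1/2$. The first part of (5) follows with $A=4A_1^{2k}$. ∎

### C. Proofs for the Lower Bounds

*Proof of Lemma 12.* Let $U=[u_1,\dots,u_{s-1}]$ and $\Delta=P_U^\perp B$. Then $\Delta^\top\Delta=\Sigma_{s-1}$ and $X^\top\Delta=R_{s-1}$.

Condition also on $B$. The revealed parts of $X$ are $[U,B]^\top X$ and $X\Phi_{s-1}$. Each query was determined by earlier observations. By successive Gaussian conditioning, the block of $X$ between the two orthogonal complements is therefore standard Gaussian.

In a right step this gives $n_su_s=\Delta a_s+\xi$, where $\xi$ is standard Gaussian in the orthogonal complement of $[U,B]$. The formulas in (a) follow with $\chi_s=|\xi|$ and $\zeta_s=\chi_s/n_s$.

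In either kind of step, $u_s=\Delta\Sigma_{s-1}^{-1}b_s+\zeta_sw$ for a unit vector $w$ orthogonal to $[U,B]$. The vector $P_{\Phi_s}^\perp X^\top w$ is a fresh standard Gaussian vector in the complement of $\Phi_s$. Also $\langle f_s,\phi_i\rangle=0$ for $i<s$, and $\langle f_s,\phi_s\rangle=n_s$. This proves (c).

Finally, remove the conditioning on $B$. For any rotation $O$ fixing the columns of $U$, the map $(X,B)\mapsto(OX,OB)$ preserves the joint law and all conditioned data. This invariance gives the uniformity of $u_s$ in (a) and the expectation in (b). ∎

*Proof of Lemma 13.* We omit the bars. The $c_s$ are now deterministic. By (9), the transcript is a function of $Y$, independent randomness, and the vectors
$$y_s=Wc_s+g_s\qquad(s\le t).$$
Let $\mathcal G$ be the $\sigma$-field generated by all of these. Put $E_s=W-\sum_{i\le s}g_ic_i^\top$.

By (9) and $\zeta_s\Sigma_s^{-1}b_s=c_s$, the columns of
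$$R_s\Sigma_s^{-1}-R_{s-1}\Sigma_{s-1}^{-1}+g_sc_s^\top$$
lie in the span of $\Phi_s$. By induction, so do those of $R_s\Sigma_s^{-1}-E_s$. Hence $a_s=E_{s-1}^\top\phi_s$. The matrix with rows $a_s^\top$, $s\le t+1$, is therefore
$$\Phi_{t+1}^\top E_t+N\,[c_1,\dots,c_t]^\top,\qquad N_{si}=\langle\phi_s,g_i\rangle\mathbf 1\{s\le i\}. \tag{12}$$

The vector $g_i$ is independent of $\phi_1,\dots,\phi_i$. So $N$ is a triangular matrix of independent standard Gaussians, with some rows set to zero. Also $\|[c_1,\dots,c_t]\|\le\sigma$ by (8). Since $t=o(m)$, for any fixed $\epsilon>0$ a net argument bounds the second term of (12) by $\epsilon\sqrt m$, except with probability $e^{-cm}$.

The rows $e_j$ of $E_t$ are $N(0,\Sigma_t^{-1})$. They are uncorrelated with the $y_s$, and hence independent of them. Moreover, $W-E_t\Sigma_t$ is a function of the $y_s$. Given $\mathcal G$, the pixels are thus independent. The information about $(s_j,e_j)$, where $s_j$ is column $j$ of $S$, is exactly
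$$z_j=s_j+\sigma\Sigma_te_j,\qquad \sigma\Sigma_te_j\sim N(0,\sigma^2\Sigma_t),\qquad \sigma^2\Sigma_t\succeq I .$$

The conditional mean $\hat e_j=\mathbb E[e_j\mid z_j]$ is $-\sigma$ times the gradient of the log-density of $z_j$. Convolution decreases the Fisher information matrix. By rotation invariance, that matrix equals $i_0I$ for $\pi*N(0,I)$. Hence $\mathbb E\,\hat e_j\hat e_j^\top\preceq\sigma^2i_0I$.

The $\hat e_j$ are independent and uniformly sub-Gaussian. So the matrix $\hat E$ with these rows has $\|\hat E\|\le(\sigma\sqrt{i_0}+\epsilon)\sqrt m$, except with probability $e^{-cm}$.

Given $\mathcal G$, the rows of $E_t-\hat E$ are independent and centered. They are uniformly bounded, since $\pi$ has compact support. The matrix $\Phi_{t+1}$ is $\mathcal G$-measurable and has norm at most one. Hoeffding's inequality and a net of size $e^{O(t+k)}$ give $\|\Phi_{t+1}^\top(E_t-\hat E)\|\le\epsilon\sqrt m$, except with probability $e^{-cm}$.

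Thus (12) has norm at most $(\sigma\sqrt{i_0}+3\epsilon)\sqrt m$. Taking $\epsilon$ small proves (a).

For (b), the Bayes error in testing $s_j=0$ from $s_j+N(0,I)$ is a constant $c_0>0$, and $z_j$ is a noisier observation. By conditional independence, the number of errors of any rule stochastically dominates $\mathrm{Binomial}(m,c_0)$. A Chernoff bound completes the proof. ∎

*Proof of Proposition 5.* If $(L,S)$ is optimal, there are subgradients $\Gamma\in\partial\|L\|_*$ and $Z\in\partial\|S\|_{1,2}$ with $D^\top\Gamma=\lambda Z$. Every such $\Gamma$ satisfies $\Gamma L^\top=(LL^\top)^{1/2}$. Hence $ZX^\top=\lambda^{-1}\Omega$, where
$$\Omega=D^\top(FXX^\top F^\top)^{1/2}F(F^\top F)^{-1}.$$

On target pixels, $z_j=s_j/|s_j|$ is fixed. Put $\Xi=\sum_{s_j\ne0}z_jx_j^\top$. The other columns of $Z$ have norm at most one. The corresponding block of $X$ has norm at most $(\sqrt\alpha+\sqrt\rho+o(1))\sqrt m$ with probability $1-o(1)$. So optimality for some $\lambda>0$ implies
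$$\operatorname{dist}_F(\Xi,\mathbb R\Omega)\le(\alpha+\sqrt{\alpha\rho}+o(1))m .$$

By Chebyshev's inequality, $\|\Xi\|_F^2=(\rho(1-\alpha)+o(1))m^2$ with probability $1-o(1)$. Let $\Omega_0=\Omega/\|\Omega\|_F$, or $\Omega_0=0$ if $\Omega=0$. This matrix is unchanged by sign flips of the $x_j$. Averaging over the signs gives
$$\mathbb E\langle\Xi,\Omega_0\rangle^2\le\mathbb E\sum_j|\Omega_0x_j|^2\le\mathbb E\|X\|^2=O(m).$$
The distance above is therefore $(\sqrt{\rho(1-\alpha)}+o(1))m$ with probability $1-o(1)$. Under the hypothesis of the proposition, this rules out optimality for every $\lambda>0$. ∎
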